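# Robust Group Fairness Beyond Interpolation: Tight Tradeoffs and a Critical Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair classifier can be made robust to distribution shift by mixing it with a constant classifier. For shifts of size $\varepsilon$ and fairness tolerance $\alpha=t\varepsilon$, this interpolation retains a gain of order $t$ over the constant. We determine how much better the optimal robust classifier does. For binary classification with a regular score distribution, we prove matching upper and lower bounds for statistical parity, equal opportunity, and equalized odds, with any number of groups and with or without access to the sensitive attribute. Under KL-bounded covariate shift and balanced error, attribute-blind statistical parity permits a gain of order $t^{2/3}$ for two groups, $t\sqrt{\log(1/t)}$ for three, and only $t$ for four or more. An attribute-aware classifier retains a constant gain down to $\alpha=\varepsilon^2$. For equalized odds, interpolation is order-optimal unless the classifier is attribute-aware and there are exactly two groups. These improvements require input-dependent randomization, and they disappear when concept shift is as large as covariate shift. The proofs rest on a two-sided estimate of the worst-case fairness violation over convex uncertainty sets.

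## 1 Introduction

Statistical parity (SP; Calders et al., 2009), equal opportunity (EOpp), and equalized odds (EO; Hardt et al., 2016) compare a classifier's output rates across demographic groups. These rates move when the population changes, so robust algorithms enforce fairness on every distribution in an *uncertainty set* (Mandal et al., 2020; Wang et al., 2020). The requirement can also be met without robust training. Take a classifier that is exactly fair on the source distribution, follow it with probability $\theta$, and otherwise output the best constant. This multiplies both its worst-case violation and its gain over the constant by $\theta$.

Anonymous (n.d.) build an uncertainty set from covariate and concept shifts, and use this interpolation as the reference line for their robust post-processing algorithm (their Figs. 3, 7, and 8). The algorithm often lies above the line but sometimes does not, notably for EO, and they suggest that stronger shift models might help. This raises a question about the problem itself: *how far above the interpolation line can any robustly fair classifier lie?* Table 1 shows one case of our answer.

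**Table 1.** Order of the optimal gain in balanced error under covariate shifts with $D_{\rm KL}(p_X,q_X)\le\varepsilon^2$, for $\varepsilon^2\le\alpha\le\varepsilon$ and $t=\alpha/\varepsilon$. Interpolation gives order $t$.

| Criterion | Classifier | 2 groups | 3 groups | 4 or more groups |
|---|---|---|---|---|
| SP, EOpp | attribute-aware | $1$ | $1$ | $1$ |
| SP, EOpp | attribute-blind | $t^{2/3}$ | $t\sqrt{\log(e/t)}$ | $t$ |
| EO | attribute-aware | $t^{2/3}$ | $t$ | $t$ |
| EO | attribute-blind | $t$ | $t$ | $t$ |

**Our Contributions.** Earlier analyses bound a classifier's violation from above, or compare the optimal fair classifiers of two distributions (Appendix A). To our knowledge, the order of the optimal robust tradeoff was not known.

- In Section 3, we determine the worst-case violation of any classifier over a convex uncertainty set, up to constant factors. We deduce that no deterministic classifier beats interpolation in order, however it is trained.
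- In Section 4, we determine the optimal gain under covariate shift, jointly in the tolerance, the shift size, and the imbalance of the loss. For importance weights in an $L^r$ ball, attribute-blind SP and EOpp admit an unbounded improvement exactly when there are at most $r+1$ groups. In a basic case we also find the leading constant and an asymptotically optimal classifier.
- In Section 5, we treat concept shift, alone and together with covariate shift.

## 2 Preliminaries

The source distribution $p$ is over features $X$, a label $Y\in\{0,1\}$, and a sensitive attribute $A\in\{0,\dots,G-1\}$, with $G\ge2$. Unmarked expectations and norms refer to $p$. Write $\pi_y=p(Y=y)$ and $\eta(x)=p(Y=1\mid x)$.

A randomized classifier outputs class 1 on $(x,a)$ with probability $h_a(x)$. It is *attribute-blind* if $h_a$ does not depend on $a$. The *attribute-aware* setting has no such restriction. Unlike Anonymous (n.d.), we keep $A$ outside $X$ in both settings, so that both face the same uncertainty set.

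The risk is $R(h)=\frac{1+b}{2}\mathrm{FPR}+\frac{1-b}{2}(1-\mathrm{TPR})$, with *imbalance* $b\in[0,1)$. Balanced error has $b=0$. Classification error has $b=\pi_0-\pi_1$ when class 0 is the majority. The best constant classifier outputs 0, and the *gain* over it is

$$U(h)=\frac{1-b}{2}J(h)-b\,\mathrm{FPR},\qquad J(h)=\mathrm{TPR}-\mathrm{FPR}=\sum_a\mathbb E[j_ah_a],\tag{1}$$

where $j_a(x)=p(a,1\mid x)/\pi_1-p(a,0\mid x)/\pi_0$. The sum $j=\sum_aj_a=\eta/\pi_1-(1-\eta)/\pi_0$ has mean zero.

### 2.1 Group Fairness Definitions

A criterion specifies a set of conditioning events $z$. SP uses the trivial event $z=*$. EOpp uses the event $Y=1$, written $z=1$. EO uses both $z=0$ and $z=1$. The violation on a distribution $q$ is

$$V_q(h)=\max_{a,a',z}\big|\mathbb P_q(\widehat Y=1\mid a,z)-\mathbb P_q(\widehat Y=1\mid a',z)\big|.$$

For an uncertainty set $\mathcal Q\ni p$, let $V_{\mathcal Q}=\sup_{q\in\mathcal Q}V_q$. We study the value of the robust problem in Anonymous (n.d., Section 4),

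$$U^*(\alpha)=\sup\{U(h):V_{\mathcal Q}(h)\le\alpha\}.$$

Let $w_{az}(x)=p(a,z\mid x)/p(a,z)$. The source rates are then $\mu_{az}=\mathbb E[h_aw_{az}]$.

### 2.2 Distribution Shifts

- **Covariate Shift.** The conditional $p_{A,Y|X}$ is fixed, and $q_X$ has a density with respect to $p_X$. For $0<\varepsilon\le1$ and $r\in[1,\infty]$, the *$L^r$ ball* requires $\|dq_X/dp_X-1\|_r\le\varepsilon$. The *KL ball* requires $D_{\rm KL}(p_X,q_X)\le\varepsilon^2$, and for it we set $r=2$. We call either set a *covariate ball*, and define $r'$ by $1/r+1/r'=1$.
- **Concept Shift.** The marginal $p_X$ is fixed. The set $\mathcal C(\delta)$ requires $|q(a,y\mid x)/p(a,y\mid x)-1|\le\delta$ for all $x,a,y$.

The KL ball is the constrained form of the covariate shift regularizer of Anonymous (n.d.). Their worst-case evaluation uses $r=1$. The case $r=\infty$ gives bounded importance weights.

**Assumption 2.1** (Regular Score)**.** The score $S(X)=p_{A,Y|X}$ has a Lipschitz density on the simplex $\Delta(\mathcal A\times\mathcal Y)$. This density has compact support in the relative interior, and is positive at the mean $\mathbb ES(X)=p_{A,Y}$.

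We assume this everywhere except in Theorem 3.1. In particular, each $w_{az}$ is bounded above and away from zero. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $p$ and $r$, and never on $\alpha,\varepsilon,\delta,b$. We write $b_0,\delta_0\in(0,1/2]$ for sufficiently small constants depending on $p$.

## 3 Worst-Case Fairness of Randomized Classifiers

### 3.1 Fairness Violation

For a bounded function $F$ of $(X,A,Y)$, let $[F]=\sup_{q\in\mathcal Q}|\mathbb E_qF-\mathbb E_pF|$. Define

$$W_{az}=\frac{\mathbb 1[A=a,\ z]}{p(a,z)},\qquad I_{az}=(h_a(X)-\mu_{az})W_{az}.$$

Here $I_{az}$ is the influence function of the rate $\mu_{az}$.

**Theorem 3.1.** *Let $\mathcal Q\ni p$ be convex, and suppose $1/\kappa\le q(a,z)/p(a,z)\le\kappa$ for all $q\in\mathcal Q$ and all $a,z$. For any classifier $h$, put*

$$\Psi(h)=\max_{a,a',z}\Big(|\mu_{az}-\mu_{a'z}|+\underbrace{[I_{az}-I_{a'z}]}_{\text{first order}}+\underbrace{[I_{a'z}]\,[W_{az}-W_{a'z}]}_{\text{second order}}\Big).$$

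*Then $\Psi(h)/(311\kappa^3)\le V_{\mathcal Q}(h)\le\kappa^2\Psi(h)$.*

The theorem also covers multi-class criteria, by applying it to each output class. Bounds such as Theorem 3.1 of Anonymous (n.d.) control each group's rate separately. Here the first-order term involves only the *difference* of two influence functions. Since the estimate is two-sided, a classifier is robust precisely when all three terms are small.

**Example 1.** Consider SP or EOpp, and the attribute-aware classifier

$$h_a(x)=\mu+\frac{u(x)}{w_{az}(x)},\qquad \mathbb Eu=0,$$

with $u$ small enough that $h_a\in[0,1]$. Under any covariate shift,

$$\mathbb P_q(\widehat Y=1\mid a,z)=\mu+\mathbb E_q[u]\,\frac{p(a,z)}{q(a,z)}.$$

The violation is a product of two small quantities, and is $O(\varepsilon^2)$ on a covariate ball. It is exactly zero under every covariate shift that preserves the proportions $p(a,z)$, however large that shift is.

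### 3.2 Interpolation and Deterministic Classifiers

We compare against a baseline that may mix *any* deterministic classifier with *any* constant.

**Proposition 3.2.** *Let $\mathcal Q$ be a covariate ball, $0<\alpha\le\varepsilon$, and $b\le b_0$. For each criterion and in either setting, the largest gain of a classifier $\theta h+(1-\theta)c$ with $h$ deterministic, $\theta,c\in[0,1]$, and worst-case violation at most $\alpha$ is $\asymp\alpha/\varepsilon$.*

LinearPost (Xian & Zhao, 2024) and its multiple-distribution extension (Anonymous, n.d.) return argmin rules. Without random perturbation these are deterministic, so the upper bound applies to them regardless of which distributions they were fitted on.

## 4 Optimal Tradeoffs Under Covariate Shift

For $t=\alpha/\varepsilon$ and an integer $m\ge1$, define

$$s_m=\max\big\{\varepsilon,\ t^{1/(1+m/r')},\ b^{1/m}\big\},\qquad
\Lambda_m(s)=\begin{cases}s^{m/r-1}&m<r,\\ \log^{1/r}(e/s)&m=r,\\ 1&m>r.\end{cases}$$

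**Theorem 4.1.** *Let $\mathcal Q$ be a covariate ball, $0<\alpha\le\varepsilon\le1$, and $b\le b_0$.*

1. *For attribute-aware SP and EOpp, $U^*(\alpha)\asymp\min\{1,\alpha/\varepsilon^2\}$.*
2. *For attribute-blind SP and EOpp, $U^*(\alpha)\asymp t\,\Lambda_{G-1}(s_{G-1})$.*
3. *For attribute-blind EO, and for attribute-aware EO with $G\ge3$, $U^*(\alpha)\asymp t$.*
4. *For attribute-aware EO with $G=2$, $U^*(\alpha)\asymp t\,s_1^{-1/r'}$. In this part, when $r=\infty$, replace $\varepsilon$ by $\varepsilon\log(e/\varepsilon)$ in the maximum defining $s_1$.*

*The upper bounds hold for every $b\in[0,1)$.*

**The Critical Number of Groups.** Call an input *neutral* if it carries no information about the group, that is, $p(a\mid x,z)=p(a\mid z)$ for all $a$. To first order, reweighting a neutral input moves all group rates equally. A blind classifier can therefore make confident predictions near the neutral set, provided it randomizes at close to the common rate elsewhere.

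The neutral set has codimension $G-1$, and the available improvement is governed by the $r$-th moment of the inverse distance to it. That moment diverges exactly when $G-1\le r$. The critical number of groups is thus two for total variation and three for KL. For bounded importance weights, every $G$ admits a polynomial improvement.

The three terms of $s_m$ limit how narrow this region of confident predictions can usefully be. The shift itself displaces the neutral set, probabilities must stay in $[0,1]$, and randomizing outside the region is costly when the loss is imbalanced. For fixed $b>0$, the improvement in parts 2 and 4 is bounded.

**The Leading Constant.** Take attribute-blind SP with $G=2$. Let $\xi=w_{0*}-w_{1*}$, and let $\varphi$ be the joint density of $(\xi,j)$. Define

$$\Gamma_\pm(\psi)=\int(c-\psi)_\pm^{3/2}\,\varphi(0,c)\,dc,\qquad \Gamma=\min_\psi\sqrt{\Gamma_+(\psi)^2+\Gamma_-(\psi)^2}.$$

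**Theorem 4.2.** *In this setting, let $\mathcal Q$ be the $L^2$ ball and $b=0$. As $t\to0$ and $\varepsilon/t\to0$,*

$$U^*(\alpha)=(1+o(1))\,(3\Gamma^2t^2)^{1/3}.$$

*Let $\psi$ attain $\Gamma$, and set $\mu=\Gamma_-(\psi)^2/\Gamma^2$ and $s^3=3t^2/(8\Gamma)$. After a uniformly $o(1)$ correction, this gain is attained by*

$$h(x)=\operatorname{clip}_{[0,1]}\Big(\mu+s^2\,\frac{j(x)-\psi}{\xi(x)^2}\Big).$$

This classifier divides a label score by the squared evidence about the group. Its leading constant depends only on the density at the neutral set.

## 5 Optimal Tradeoffs Under Concept Shift

**Theorem 5.1.** *Let $b\le b_0$ and $0<\delta\le\delta_0$.*

1. *Suppose $\mathcal C(\delta)\subseteq\mathcal Q\subseteq\{q:q_X=p_X,\ D_{\rm TV}(p,q)\le\delta\}$ and $0<\alpha\le\delta$. Then $U^*(\alpha)\asymp\alpha/\delta$ in every case except attribute-aware SP with $G=2$, where $U^*(\alpha)\asymp\min\{1,\alpha/\delta^2\}$.*
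2. *Let $\mathcal Q$ combine every marginal from a covariate ball of radius $\varepsilon\ge\delta$ with every conditional from $\mathcal C(\delta)$, and let $0<\alpha\le\varepsilon$. Write $U^*_{\rm cov}$ for the value under the covariate ball alone. Then $U^*(\alpha)\lesssim\min\{U^*_{\rm cov}(\alpha),\alpha/\delta\}$ in every case, with a matching lower bound for SP and EOpp.*

Part 1 includes the set of concept shifts with average KL divergence at most $\delta^2$. Part 2 shows that, for SP and EOpp, the improvement over interpolation survives a small concept shift and is capped at order $\varepsilon/\delta$. Modeling the two kinds of shift separately can therefore change the order of the achievable gain.

**Scope.** The tradeoffs are population results for binary labels, and their constants depend on $p$. They are consistent with the small gains that Anonymous (n.d.) report for attribute-blind EO. They do not explain the difference those authors observe between SP and EOpp, which have the same order here.

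## A Related Work

**Fairness Under Distribution Shifts.** The closest work is Anonymous (n.d.), from which we take the robust problem, the two kinds of shift, and the interpolation baseline. Like Wang et al. (2020) and Chen et al. (2022), they give upper bounds on the violation. Agarwal et al. (2025) study the stability of optimal fair classifiers, and Hou & Zhang (2024) the statistical cost of attribute blindness. Blum et al. (2024) mix classifiers with biased coins to obtain tight accuracy losses under malicious noise, with fairness required on one corrupted distribution. Asiaee & Aryan (2026) and Taturyan et al. (2026) study invariance under changes in label or group proportions.

**Robust Fair Algorithms.** Mandal et al. (2020), Rezaei et al. (2021), and Baharlouei et al. (2024) give optimization methods for robust fairness. Singh et al. (2021) obtain invariance from a causal graph. Our results concern the value of the robust problem, so the upper bounds constrain every algorithm for it.

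**Statistical Ideas.** First-order expansions over divergence balls are standard (Lam, 2016; Duchi et al., 2021), as is optimizing under a constraint on the influence function (Hampel, 1974). Example 1 applies inverse probability weighting (Horvitz & Thompson, 1952) to the decision rule. Its product-form error parallels Neyman orthogonality (Chernozhukov et al., 2018). Divergent inverse moments also produce nonstandard rates in irregular estimation (Khan & Tamer, 2010).

## B Proofs for Section 3

*Proof of Theorem 3.1.* Fix $a,a',z$, and abbreviate the two groups' functions as $I,W$ and $I',W'$. The first group's rate under $q$ is $\mu_{az}+\mathbb E_qI/\mathbb E_qW$. The signed gap is therefore

$$\mu_{az}-\mu_{a'z}+\frac{F(q)}{\mathbb E_qW\,\mathbb E_qW'},\qquad F(q)=\mathbb E_q[I-I']\,\mathbb E_qW'+\mathbb E_qI'\,\mathbb E_q[W'-W].$$

Since $I$, $I'$, and $W'-W$ have mean zero under $p$, the upper bound follows.

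For the lower bound, let $V=V_{\mathcal Q}(h)$. Then $|\mu_{az}-\mu_{a'z}|\le V$, and $|F|\le2\kappa^2V$ on $\mathcal Q$. Along the segment $p+\theta(q-p)$, the function $F$ is quadratic in $\theta$, with no constant term and with linear coefficient $\mathbb E_q[I-I']$. Hence

$$|\mathbb E_q[I-I']|=\big|4F(\tfrac{p+q}2)-F(q)\big|\le10\kappa^2V.$$

Substituting back gives $|\mathbb E_qI'\,\mathbb E_q[W'-W]|\le12\kappa^3V$ for all $q\in\mathcal Q$.

Now take $q_1,q_2\in\mathcal Q$. An affine function on a segment has absolute value below one fifth of its absolute value at a given endpoint on at most a third of the segment. So at some point between $q_1$ and $q_2$, the last product is at least $|\mathbb E_{q_1}I'|\,|\mathbb E_{q_2}[W'-W]|/25$. Taking suprema gives $[I']\,[W-W']\le300\kappa^3V$. Adding the three bounds proves the claim. ∎

We next prepare three lemmas for covariate balls. Let $\|f\|_\star=\|f\|_{r'}$ for an $L^r$ ball, and $\|f\|_\star=\|f\|_2+\varepsilon\|f\|_\infty$ for the KL ball.

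**Lemma B.1.** *For bounded $f:\mathcal X\to\mathbb R$, we have $[f]\le2\varepsilon\|f\|_\star$. If $\mathbb Ef=0$, then $[f]\ge\varepsilon\|f\|_{r'}/6$.*

*Proof.* For $L^r$ balls, the upper bound is Hölder's inequality. For the KL ball, let $g=dq_X/dp_X$. Then $\mathbb E(\sqrt g-1)^2\le-\mathbb E\ln g\le\varepsilon^2$, and the bound follows from $g-1=2(\sqrt g-1)+(\sqrt g-1)^2$.

For the lower bound, change the sign of $f$ if needed so that $\|f_+\|_{r'}\ge\|f\|_{r'}/2$. Choose $k\ge0$ with $\|k\|_r=1$ and $\mathbb E[kf]\ge\|f\|_{r'}/3$. The density $1+\frac\varepsilon2(k-\mathbb Ek)$ gives the bound, is at least $1/2$, and lies in the $L^r$ ball. When $r=2$ it also lies in the KL ball, because $-\ln(1+v)\le-v+v^2$ for $v\ge-1/2$. ∎

Put $m=G-1$, $\rho_{az}=w_{0z}/w_{az}$, and $\rho_z=(\rho_{1z},\dots,\rho_{mz})$. The distance from neutrality is $d_z=\max_a|\rho_{az}-1|$.

**Lemma B.2.** *The vectors $(\rho_*,\eta)$ and $(\rho_0,\rho_1,\eta)$ have compactly supported Lipschitz densities that are positive at $(1,\dots,1,\pi_1)$. For $0<s\le1$,*

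$$\mathbb P(d_z\le s)\lesssim s^m,\qquad\|(s+d_z)^{-1}\|_r\lesssim\Lambda_m(s).$$

*Moreover, the $2G$ entries of $S(X)$ are linearly independent in $L^2$.*

*Proof.* The vector $(\rho_0,\rho_1,\eta)$ is a smooth coordinate system on the open simplex. The vector $(\rho_*,\eta)$ smoothly reparameterizes the two marginals of $S$, which are a linear image of $S$. Smooth changes of variables and integrating out coordinates both preserve the stated density properties. At $S=p_{A,Y}$, all $w_{az}$ equal 1.

It follows that $d_z$ is bounded and has density $\lesssim v^{m-1}$ at $v$. Integration gives the two estimates. Finally, the support of $S$ contains a relatively open subset of the simplex, which spans $\mathbb R^{2G}$. ∎

We extend $J$ and $\mu_{az}$ linearly to all bounded $f=(f_a)_a$. Write $\mu_z=\mu_{0z}$, and define

$$e_{az}=(f_a-\mu_z)-\rho_{az}(f_0-\mu_z).$$

Adding the same constant to all $f_a$ changes neither $J$ nor $e_{az}$. Below, $z$ ranges over the events of the criterion.

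**Lemma B.3.** *Let $\mathcal Q$ be a covariate ball and $t=\alpha/\varepsilon$.*

*(i) If $V_{\mathcal Q}(h)\le\alpha$, then $\|e_{az}\|_{r'}+\varepsilon\|h_a-\mu_z\|_{r'}\lesssim t$ for all $a,z$.*

*(ii) Let $b\le1/2$. Suppose $f$ satisfies $\mu_{az}=\mu_z$ for all $a,z$ and, with $M=\max_a\|f_a\|_\infty$,*

$$M\lesssim1,\qquad16bM\le J(f),\qquad\|e_{az}\|_\star+\varepsilon\|f_a-\mu_z\|_\star\lesssim t.$$

*Then for a small constant $c>0$, the classifier $h=c(M+f)$ has $V_{\mathcal Q}(h)\le\alpha$ and $U(h)\gtrsim J(f)$.*

*Proof.* Under covariate shift, we may replace $W_{az}$ and $I_{az}$ by their conditional expectations given $X$. These are $w_{az}$ and $u_{az}=(h_a-\mu_{az})w_{az}$. Theorem 3.1 applies with $\kappa\lesssim1$, and

$$w_{az}e_{az}=u_{az}-u_{0z}+(\mu_{az}-\mu_z)w_{az}.\tag{2}$$

For $a\ne a'$, the function $w_{az}-w_{a'z}$ is nonzero and has mean zero. So Lemma B.1 gives $[w_{az}-w_{a'z}]\asymp\varepsilon$.

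In (i), the lower bounds of Theorem 3.1 and Lemma B.1 give $\varepsilon\|u_{az}-u_{0z}\|_{r'}+\varepsilon^2\|u_{az}\|_{r'}\lesssim\alpha$. Combine this with (2) and $|\mu_{az}-\mu_z|\le\alpha\le t$.

In (ii), the corresponding upper bounds give $V_{\mathcal Q}(h)\lesssim c\alpha$. Also $0\le h\le2cM$, so (1) gives $U(h)\ge c(J(f)/4-2bM)\ge cJ(f)/8$. ∎

*Proof of Proposition 3.2.* Let $h$ be deterministic, and fix an event $z$ of the criterion. Considering the cases $h_0=h_1$ and $h_0\ne h_1$ gives the pointwise bound

$$|e_{1z}|\ge\min\{\mu_z,1-\mu_z\}\,|\rho_{1z}-1|.$$

By Lemma B.3(i), $\min\{\mu_z,1-\mu_z\}\lesssim V_{\mathcal Q}(h)/\varepsilon$. After replacing $h$ by $1-h$ if necessary, every $\mu_{az}$, and hence every $\mathbb Eh_a$, obeys the same bound. Thus $|J(h)|\lesssim V_{\mathcal Q}(h)/\varepsilon$. Mixing with a constant multiplies both sides by $\theta$, and $U\le|J|/2$. This proves the upper bound.

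For the lower bound, view $j$ and the differences $w_{az}-w_{0z}$ as linear forms in $S$. We claim that $j$ lies outside the span of these differences.

- For SP, each difference has equal coefficients on $S_{a0}$ and $S_{a1}$, whereas $j$ does not.
- For EOpp and EO, each difference vanishes at the vector $(p(a,1)\mathbb 1[y=1])_{a,y}$, whereas $j$ equals 1 there.

By Lemma B.2, the residual of $j$ after $L^2$ projection onto this span is nonzero. Rescaling it affinely into $[0,1]$ gives a blind classifier that is exactly fair on $p$ and has $J\gtrsim1$.

On an atomless space, any $[0,1]$-valued function can be replaced by an indicator with the same integrals against finitely many integrable functions (Dvoretzky et al., 1951). Since $p_X$ is atomless, we may take this classifier $\bar h$ to be deterministic. It has $U(\bar h)\gtrsim1$ for $b\le b_0$, and $V_{\mathcal Q}(\bar h)\lesssim\varepsilon$ by Theorem 3.1 and Lemma B.1. Now take $\theta\bar h$, with $\theta$ a small multiple of $t$. ∎

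## C Proofs for Section 4

In each upper bound, $h$ is any classifier with $V_{\mathcal Q}(h)\le\alpha$.

### C.1 Statistical Parity and Equal Opportunity

These criteria have a single event $z$.

*Proof of Theorem 4.1, Part 1.* By Lemma B.3(i), $J(h)=\sum_a\mathbb E[j_a(h_a-\mu_z)]\lesssim t/\varepsilon$. Together with $U\le1$, this gives the upper bound.

For the lower bound, let $\gamma=\sum_aj_a/w_{az}$. Its $a$-th summand is a strictly increasing function of $p(Y=1\mid x,a)$ alone, so $\operatorname{Var}\gamma>0$ by Assumption 2.1. Take

$$f_a=\theta\,\frac{\gamma-\mathbb E\gamma}{w_{az}},\qquad\theta=\min\{1,t/\varepsilon\}.$$

Then $\mu_{az}=0$, $e_{az}=0$, $M\lesssim\theta$, and $J(f)=\theta\operatorname{Var}\gamma$. Lemma B.3(ii) applies when $b\le b_0$. ∎

*Proof of Theorem 4.1, Part 2.* Write $d=d_z$, $\rho=\rho_z$, and $w=w_{0z}$.

**Upper bound.** Let $\mu=\mu_z$ and $f=h-\mu$. For a blind classifier, $\max_a|e_{az}|=|f|d$, so

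$$\|f\cdot(d+\varepsilon)\|_{r'}\lesssim t.$$

Since $\mathbb E[fw]=0$, we have $\|f\|_1\lesssim\|f_-\|_1$. Thus (1) gives $U(h)\le C\|f_-\|_1-b\mu$. Hölder's inequality and Lemma B.2 give $U(h)\lesssim t\Lambda_m(\varepsilon)$.

Alternatively, use $f_-\le\mu$ on $\{d\le s\}$. On the complement, use Hölder's inequality and $(d+\varepsilon)^{-1}\le2(s+d)^{-1}$. For some constant $C_1\ge1$ and all $s\in(0,1]$, this gives

$$U(h)\le\mu(C_1s^m-b)+C_1t\Lambda_m(s).$$

If $b>0$, the choice $s=(b/C_1)^{1/m}$ gives $U(h)\lesssim t\Lambda_m(b^{1/m})$. The choice $s=t^{1/(1+m/r')}$ gives $U(h)\lesssim t\Lambda_m(s)$, because then $s^m=ts^{m/r-1}\le t\Lambda_m(s)$. The best of these three bounds is $t\Lambda_m(s_m)$.

**Lower bound.** If $m>r$, use Proposition 3.2. Otherwise define the bounded function

$$\sigma=\frac jw-\frac{\mathbb E[j\mid\rho]}{\mathbb E[w\mid\rho]}.$$

It satisfies $\mathbb E[\sigma w\mid\rho]=0$. Since $w_{az}=w/\rho_{az}$, every blind function $f=\sigma\,\phi(d)$ with $\phi$ bounded has $\mu_{az}=0$ for all $a$.

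We have $w=p(z\mid x)\big/\sum_a(p(a,z)/\rho_{az})$, where $p(z\mid x)$ is 1 for SP and $\eta$ for EOpp. So for fixed $\rho$ near $(1,\dots,1)$, the ratio $j/w$ is a function of $\eta$ with derivative $\gtrsim1$. Hence the integral of $\sigma^2$ over a fixed interval of values of $\eta$ around $\pi_1$ is $\gtrsim1$. The density of $(\rho,\eta)$ is bounded below near $(1,\dots,1,\pi_1)$. There is therefore a constant $\bar d\in(0,1]$ such that, for every bounded $\phi\ge0$,

$$J(f)=\mathbb E[w\sigma^2\phi(d)]\gtrsim\int_0^{\bar d}\phi(v)v^{m-1}\,dv.\tag{3}$$

Let $s=Ls_m$ for a large constant $L$. If $s>\bar d$, then $\Lambda_m(s_m)\asymp1$ and Proposition 3.2 suffices. Otherwise there are two cases.

- **$m<r$.** Take $\phi=\theta\,\mathbb 1[d\le s]$ with $\theta=t/s^{1+m/r'}\le1$. Then $\|\phi\cdot(d+\varepsilon)\|_{r'}\lesssim t$. By (3), $J(f)\gtrsim\theta s^m=ts^{m/r-1}$. Also $bM\lesssim\theta s^m/L^m$.
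- **$m=r$.** Here $1+m/r'=m$. Put $\ell=\log(e/s)$, and take $\phi=\theta(s+d)^{-m}$ with $\theta=t\ell^{-1/r'}$. Then $\phi\le1$, and $\|\phi\cdot(d+\varepsilon)\|_{r'}\le\theta\|(s+d)^{-1}\|_r^{r-1}\lesssim t$. By (3), $J(f)\gtrsim\theta\ell=t\ell^{1/r}$. Also $bM\lesssim\theta/L^m$.

For the KL ball we also need $\varepsilon\|\phi\cdot(d+\varepsilon)\|_\infty\lesssim t$. For $m=1$ the left side is at most $2\theta s^2\le2t$. For $m=2$ it is at most $\varepsilon\theta/s\le t$. With $L$ large enough, Lemma B.3(ii) completes the proof. ∎

### C.2 Equalized Odds

Let $\Delta=\mu_1-\mu_0$, so that $|J(h)-\Delta|\le2\alpha$. Put

$$g=h_0-\mu_0,\qquad D_a=\rho_{a0}-\rho_{a1},\qquad N_a=1-\rho_{a1}.$$

Then $e_{a1}-e_{a0}=D_ag-\Delta N_a$, and Lemma B.3(i) gives

$$\|D_ag-\Delta N_a\|_{r'}+\varepsilon\|g\|_{r'}\lesssim t.\tag{4}$$

By Lemma B.2, the variables $(D_a,N_a)_{a\ge1}$ and $\eta$ have a joint Lipschitz density that is positive at $(0,\dots,0,\pi_1)$.

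*Proof of Theorem 4.1, Part 3.* For a blind classifier, $|e_{1y}|=|h-\mu_y|\,|\rho_{1y}-1|$. Hence

$$|\Delta|\min_y|\rho_{1y}-1|\le|e_{10}|+|e_{11}|.$$

Taking expectations gives $|\Delta|\lesssim t$.

For an aware classifier with $G\ge3$, eliminate $g$ between the cases $a=1$ and $a=2$ of (4). This gives $|\Delta|\,\mathbb E|D_1N_2-D_2N_1|\lesssim t$, and the expectation is a positive constant.

In both cases $U(h)\lesssim t$. Proposition 3.2 gives the lower bound. ∎

*Proof of Theorem 4.1, Part 4.* Write $D=D_1$ and $N=N_1$. Let $\hat\varepsilon=\varepsilon$ if $r<\infty$, and $\hat\varepsilon=\varepsilon\log(e/\varepsilon)$ if $r=\infty$.

**Upper bound.** We may assume $U(h)>0$ and $\Delta\ge2\alpha$, since otherwise $U(h)\le2\alpha$. Then (1) gives $U(h)\le\Delta$ and $b\mu_0\le2\Delta$. Pointwise,

$$\Delta|N|\min\{1,\varepsilon/|D|\}\le|Dg-\Delta N|+\varepsilon|g|.$$

The density of $(D,N)$ is bounded below near the origin, so the left side has $L^{r'}$ norm $\gtrsim\Delta\hat\varepsilon^{1/r'}$. By (4), $\Delta\hat\varepsilon^{1/r'}\lesssim t$.

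Next, fix a small constant $n_0\in(0,1]$ such that the event $E_s=\{-s\le D\le0,\ N\ge n_0\}$ has probability $\gtrsim s$ for all $s\in(0,1]$. Take $s=n_0\max\{\Delta,b\}/4$. Since $g\ge-\mu_0$, on $E_s$ we have

$$\Delta N-Dg\ge\Delta n_0-s\mu_0\ge\Delta n_0/2.$$

Thus (4) gives $\Delta\max\{\Delta,b\}^{1/r'}\lesssim t$. Combining the two estimates gives $\Delta\lesssim ts_1^{-1/r'}$.

**Lower bound.** For all sufficiently small $s$, we construct a function $g$ satisfying

$$\mathbb E[gw_{00}]=0,\qquad\mathbb E[gw_{01}]=1,\qquad\mathbb E[(Dg-N)w_{11}]=0,\tag{5}$$

$$|g|\lesssim(s+|D|)^{-1},\qquad|Dg-N|\lesssim\mathbb 1[|D|\le s]+s.\tag{6}$$

Start with $(N/D)\,\mathbb 1[|D|>s]$, which satisfies (6). Its integral against $w_{0y}$ has the form $\int_{|v|>s}k_y(v)\,dv/v$. Here $k_y$ is Lipschitz and compactly supported, because $w_{0y}$ is a smooth function of $(D,N,\eta)$. Pairing $v$ with $-v$ shows that this integral is $O(1)$. The errors in the three equations of (5) are therefore $O(1)$, $O(1)$, and $O(s)$.

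The functions $w_{00}$ and $w_{01}$ are linearly independent on the plane $D=0$ near $(0,0,\pi_1)$. Indeed, on the line $D=N=0$ they equal $(1-\eta)/\pi_0$ and $\eta/\pi_1$. Their Gram matrix on $\{|D|\le s\}$, divided by $s$, thus converges to a positive definite matrix as $s\to0$. We can therefore correct the first two equations by adding

$$(c_0w_{00}+c_1w_{01})\,\mathbb 1[|D|\le s],\qquad |c_0|,|c_1|\lesssim1/s.$$

The third error remains $O(s)$.

The same observation shows that $w_{00}$, $w_{01}$, and $Dw_{11}$ are linearly independent in $L^2$. So a fixed bounded function is orthogonal to the first two and has inner product 1 with the third. Adding an $O(s)$ multiple of it gives (5). Both corrections preserve (6).

Now let $s=Ls_1$ for a large constant $L$. If this is too large for the construction, then $s_1\gtrsim1$ and Proposition 3.2 suffices. Otherwise take

$$(f_0,f_1)=\theta\,(g,\rho_{10}g),\qquad\theta=ts^{-1/r'}.$$

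Then $e_{10}=0$ and $e_{11}=\theta(Dg-N)$. By (2) and (5), both groups have rates $\mu_0=0$ and $\mu_1=\theta$. In particular, $J(f)=\theta$.

By (6), we have $M\lesssim\theta/s\le1$, $bM\lesssim\theta/L$, and $\|e_{11}\|_{r'}\lesssim t$. The norm $\|(s+|D|)^{-1}\|_{r'}$ is $\lesssim s^{1/r'-1}$ for $r'>1$, and $\lesssim\log(e/s)$ for $r'=1$. Since $s\ge\hat\varepsilon$, it follows that $\varepsilon\|f_a-\mu_y\|_{r'}\lesssim t$. For the KL ball, the additional supremum terms are $\lesssim\varepsilon\theta\le t$. Lemma B.3(ii) applies. ∎

### C.3 The Leading Constant

*Proof of Theorem 4.2.* Drop the index $z=*$, and let $f=h-\mathbb Eh$. Uniformly over the ball, the signed gap equals

$$\mathbb E[f\xi]+\mathbb E_q[u_0-u_1]+O(\varepsilon^2).$$

Suppose $h$ is feasible and $\|u_0-u_1\|_2\ge t$. Test the densities $1\pm\varepsilon(u_0-u_1)/\|u_0-u_1\|_2$, which are nonnegative because $\varepsilon=o(t)$. This gives $\|u_0-u_1\|_2\le t+O(\varepsilon)$. Since $u_0-u_1=f\xi+O(\alpha)$, every feasible $h$ satisfies

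$$\|f\xi\|_2\le(1+o(1))t.\tag{7}$$

Conversely, (7) and $\mathbb E[f\xi]=0$ imply $V_{\mathcal Q}(h)\le(1+o(1))\alpha$.

For $\mu\in[0,1]$, let $f_\mu(c,v)=\operatorname{clip}_{[-\mu,1-\mu]}(c/v^2)$. It maximizes $cf-v^2f^2/2$ over $f\in[-\mu,1-\mu]$. Call the maximum $H_\mu(c,v)$. Put $M_c=1-\mu$ for $c>0$ and $M_c=\mu$ otherwise. Direct integration over $v\in\mathbb R$ gives

$$\int f_\mu\,dv=4\operatorname{sgn}(c)\sqrt{M_c|c|},\qquad\int v^2f_\mu^2\,dv=\int H_\mu\,dv=\tfrac83\sqrt{M_c}\,|c|^{3/2}.\tag{8}$$

For bounded $c$, each integrand is $O(\min\{1,v^{-2}\})$ uniformly in $\mu$. For any such integrand $F$, dominated convergence gives, uniformly in $\mu$,

$$\mathbb EF(j-\psi,\xi/s)=s\iint F(c-\psi,v)\,\varphi(0,c)\,dv\,dc+o(s).\tag{9}$$

**Upper bound.** Take $\psi$ and $s$ as in the theorem, but let $\mu=\mathbb Eh$. By (7)–(9) and the inequality $\sqrt{1-\mu}\,\Gamma_++\sqrt\mu\,\Gamma_-\le\Gamma$,

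$$J(h)=\mathbb E[(j-\psi)f]\le\frac{\|f\xi\|_2^2}{2s^2}+\mathbb EH_\mu(j-\psi,\xi/s)\le\big(\tfrac43+\tfrac83+o(1)\big)\Gamma s.$$

Thus $U(h)=J(h)/2\le(2+o(1))\Gamma s$, and $2\Gamma s=(3\Gamma^2t^2)^{1/3}$.

**Lower bound.** Let $B_\pm=\int(c-\psi)_\pm^{1/2}\varphi(0,c)\,dc$. Optimality of $\psi$ gives $\Gamma_+B_+=\Gamma_-B_-$. Since $\varphi(0,\cdot)$ is not identically zero, both $\Gamma_\pm$ are positive. So the value $\mu$ in the theorem lies in $(0,1)$.

For $f=f_\mu(j-\psi,\xi/s)$, equations (8) and (9) give

$$\mathbb Ef=o(s),\qquad\mathbb E[jf]=(4+o(1))\Gamma s,\qquad\|f\xi\|_2=(1+o(1))t.$$

Also $\mathbb E|f\xi|\lesssim s^2\log(1/s)=o(t)$.

Subtract an $o(1)$ multiple of $\mathbb 1[|\xi|\le s]$ to make $\mathbb Ef=0$. Then subtract an $o(t)$ multiple of the mean-zero function $\xi$ to make $\mathbb E[f\xi]=0$. The last two displayed estimates still hold. After multiplying $f$ by $1-o(1)$, the function $\mu+f$ is a feasible classifier with the required gain. ∎

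## D Proofs for Section 5

*Proof of Theorem 5.1, Upper Bounds.* Let $\beta>0$ be a lower bound on the entries of $S$. For a function $F(x,a,y)$, let $\operatorname{osc}F(x)$ be its maximum minus its minimum over $(a,y)$. At each $x$, move mass $\beta\delta$ from a minimizing cell to a maximizing cell. This shows that $[F]\ge\beta\delta\,\mathbb E\operatorname{osc}F$ on $\mathcal C(\delta)$.

Fix an event $z$ of the criterion, and put $f_a=h_a-\mu_{az}$. Theorem 3.1, applied to the convex set $\mathcal C(\delta)$, gives

$$\mathbb E\operatorname{osc}(I_{az}-I_{a'z})\lesssim\alpha/\delta,\qquad\|f_a\|_1\lesssim\alpha/\delta^2.$$

Since $U(h)\lesssim\max_a\|f_a\|_1+\alpha$, we always have $U(h)\lesssim\alpha/\delta^2$.

Let $a\neq a'$. Except for SP with $G=2$, the function $I_{az}-I_{a'z}$ vanishes on some cell. Its oscillation is then at least $|f_a|$, so $U(h)\lesssim\alpha/\delta$. For SP with $G=2$, write $p_a=p(A=a)$. The oscillation bound reads

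$$\|f_0/p_0+f_1/p_1\|_1\lesssim\alpha/\delta.\tag{10}$$

A blind classifier has $|f_0-f_1|\le\alpha$, so again $U(h)\lesssim\alpha/\delta$. This proves the upper bounds in part 1.

In part 2, the bound by $U^*_{\rm cov}$ is immediate. For the bound by $\alpha/\delta$, only aware SP with $G=2$ remains. The covariate ball gives $\|f_0w_{0*}-f_1w_{1*}\|_1\lesssim\alpha/\varepsilon\le\alpha/\delta$. At each $x$, this linear form and the one in (10) have determinant bounded away from zero. Hence $\|f_a\|_1\lesssim\alpha/\delta$. ∎

*Proof of Theorem 5.1, Lower Bounds.* In part 1, the outer set is convex and has $\kappa\le2$ for $\delta\le\delta_0$. On it, $[F]\le2\delta\sup|F|$. The classifier $\bar h$ from the proof of Proposition 3.2 therefore has violation $\lesssim\delta$. Scaling it gives gain $\gtrsim\alpha/\delta$.

For aware SP with $G=2$, let $u$ be the residual of $p_0j_0-p_1j_1$ after $L^2$ projection onto the span of $w_{0*}$ and $w_{1*}$. It is nonzero by Lemma B.2, since the coefficients of $p_0j_0-p_1j_1$ on $S_{00}$ and $S_{01}$ differ. Set

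$$h_a=\theta\big(\|u\|_\infty+(-1)^ap_au\big).$$

This classifier is exactly fair on $p$, and has $J=\theta\|u\|_2^2$. The difference $I_{0*}-I_{1*}=\theta u(X)$ depends only on $X$, so concept shift cannot change its mean. Theorem 3.1 gives violation $\lesssim\theta\delta^2$. Taking $\theta$ to be a small multiple of $\min\{1,\alpha/\delta^2\}$ proves the claim for $b\le b_0$.

For part 2, take the classifier $h$ constructed for SP or EOpp in Theorem 4.1. In each case, including the one that uses interpolation,

$$\|h_a-\mu_z\|_1\lesssim U(h)\asymp U^*_{\rm cov}(\alpha),\qquad\varepsilon^2\|h_a-\mu_z\|_\star\lesssim\alpha.$$

Fix a marginal $q_X$ in the covariate ball. Multiplying the conditional probabilities by factors in $[1-\delta,1+\delta]$ changes each rate by $\lesssim\delta\,\mathbb E_{q_X}|h_a-\mu_z|$. By Lemma B.1 and $\delta\le\varepsilon$, this is $\lesssim\delta U(h)+\alpha$. Thus $V_{\mathcal Q}(h)\lesssim\alpha+\delta U(h)$. Scaling $h$ by a small multiple of $\alpha/(\alpha+\delta U(h))$ gives a feasible classifier with gain $\gtrsim\min\{U^*_{\rm cov}(\alpha),\alpha/\delta\}$. ∎
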